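# The Sharp Minimax Constant of Exact Pairwise Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact ranking of $n$ parties under strong stochastic transitivity (SST), when every pair is compared with probability $p$ in each of $m$ rounds. He (2021) gave the sufficient condition $\bar\Delta\ge\sqrt{\log n/(mnp)}$ on the gap between adjacent scores, and asked whether the minimax lower bound can be raised to meet it. We show that the sharp constant is $\sqrt{V(n\bar\Delta)}$ for an explicit function $V$. It equals $1$ when $n\bar\Delta\le 1/2$, so He's condition cannot be improved there, even if the probability matrix is known. Beyond $1/2$ it is strictly smaller, and it vanishes like $(1-n\bar\Delta)^{1/4}$. A normalized count of wins attains the threshold, while the moment method can need $n^{1-o(1)}$ times as many comparisons. The proof finds the largest possible variance of a row of an SST matrix with separated scores.

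## 1 Introduction

The simplest way to rank the parties in a tournament is to count wins. Its performance depends on the smallest gap between adjacent scores,
$$\bar\Delta=\min_{i<n}\frac1n\sum_{l=1}^n(M_{il}-M_{i+1,l}),$$
where $M_{il}$ is the probability that the party of rank $i$ beats the party of rank $l$. Shah and Wainwright (2018) proved that counting ranks exactly when $\bar\Delta\ge 8\sqrt{\log n/(mnp)}$. He (2021) lowered the constant from $8$ to $1$ for the moment method, and left the matching lower bound open.

The answer depends on a second parameter. All $n$ scores must fit in the unit interval, so $\beta=n\bar\Delta$ is at most $1$. When $\beta$ is large, transitivity forces every party to play many lopsided games, and such games have little noise. We show that this effect begins exactly at $\beta=1/2$, and we compute it.

Put $\alpha=2\beta-1$ and $\eta=1-\beta$, and define
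$$
V(\beta)=\begin{cases}1,&\beta\le\frac12,\\[1mm] 4\eta^2+8\alpha\sqrt\eta\displaystyle\int_{1/2}^1\sqrt{\beta-\alpha z^2}\,dz,&\beta>\frac12,\end{cases}
\qquad N^*=\frac{V(\beta)\,n\log n}{\beta^2}.\tag{1}
$$
For example, $V(0.75)\approx0.92$, $V(0.9)\approx0.69$ and $V(0.99)\approx0.24$.

We make three contributions, each valid whenever $n^2(1-\beta)\to\infty$.

1. The minimax threshold over SST matrices is $mp=N^*$. Below it we construct a matrix on which every estimator fails with probability tending to one. Above it a simple algorithm succeeds without knowing the matrix.
2. He works in the subclass $M_{ij}=F(w_i-w_j)$. There too, the constant $1$ is optimal if and only if $\lim\beta\le1/2$. The order of $N^*$ is correct in this subclass for every $\beta$.
3. The exact threshold of the moment method is $(1-p+pV(\beta))\,n\log n/\beta^2$.

**Organization:** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 proves the lower and upper bounds. Section 5 treats the moment method. The supplement contains the auxiliary constructions.

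## 2 Related Work

Shah et al. (2016) developed the statistical theory of the SST class. For exact ranking, the lower bound of Shah and Wainwright (2018) gives error probability at least $1/70$ when $\bar\Delta\le\frac19\sqrt{\log n/(mnp)}$ and $\bar\Delta\le\frac1{9(n-1)}$. It therefore leaves a constant gap for small $\beta$ and does not cover large $\beta$. The question we answer is the first open problem in He (2021). Our proofs do not use the theorems of that paper.

The closest sharp result is due to Chen, Gao and Zhang (2022). They find the optimal exponent of the Kendall tau risk in the Bradley–Terry–Luce (BTL) model with roughly evenly spaced skills. Their exponent involves the row variance that we use below, and for nearly equal skills it already points to the constant $1$ as $\beta\to0$. Our problem requires the worst case of this variance over all SST matrices, and the extremal matrices are far from BTL. Work on nonparametric permutation models (Mao, Weed and Rigollet, 2018; Mao, Pananjady and Wainwright, 2020; Pilliat, Carpentier and Verzelen, 2023) gives rates for other losses, up to constant or logarithmic factors.

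Several of our tools are classical. Lemmas 3 and 4 are standard second moment and change of measure arguments. Lemma 8 is a quantitative variant of the fact that a strictly feasible score sequence (Moon, 1963) is realized by a BTL model (Joe, 1988; Aldous and Kolesnik, 2018). The cuts in Lemma 10 are in the spirit of the Landau and Gale–Ryser inequalities. To our knowledge, the function $V$, the extremal matrices and the transition at $1/2$ are new.

## 3 Problem Formulations

We index parties by rank and work with $A=2M-1$. A matrix $A\in[-1,1]^{n\times n}$ is **SST** if it is antisymmetric and $A_{il}\ge A_{i+1,l}$ for all $i,l$. Equivalently, it is antisymmetric and $A_{uv}$, for $u\le v$, does not decrease when the interval $[u,v]$ grows. The SST matrices form a convex set.

Define the score, gap, row variance and slack by
$$s_i=\sum_lA_{il},\qquad g_i=\frac{s_i-s_{i+1}}2,\qquad \nu_i=\sum_l(1-A_{il}^2),$$
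$$\psi_i=\sum_{u\le i<v}(1-A_{uv})=i(n-i)-\sum_{u\le i}s_u .$$
Thus $n\bar\Delta=\min_ig_i$. If all gaps equal $\beta$, then $s_i=\beta(n+1-2i)$ and $\psi_i=\eta\, i(n-i)$.

Let $\mathcal S_n(\beta)$ be the set of SST matrices whose gaps are all at least $\beta$. Let $\mathcal L_n(\beta)$ be the subset for which $M_{ij}=F(w_i-w_j)$ with $F$ strictly increasing and $w_1>\dots>w_n$.

### 3.1 Model Specification

The labels of the parties are shuffled by an unknown permutation $\pi^*$. Independently in each of $m$ rounds, each pair is compared with probability $p$. In a comparison, rank $u$ beats rank $v$ with probability $(1+A_{uv})/2$.

**Assumption.** The parameters $m\ge1$, $p\in(0,1]$ and $\beta\in(0,1)$ may depend on $n$, and $n^2(1-\beta)\to\infty$.

**Definition.** Exact ranking is *achievable* over a class if some estimator that does not know $A$ returns $\pi^*$ with probability $1-o(1)$, uniformly in $A$ and $\pi^*$. It is *impossible in the worst case* if the class contains matrices $A=A_n$ on which every estimator, even one that knows $A$, succeeds with probability $o(1)$ under a uniform $\pi^*$.

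Our theorems can be checked along subsequences, so we assume throughout that $\beta$ converges. The number $\varepsilon\in(0,1)$ is fixed.

### 3.2 Preliminaries

The function $V$ is continuous and positive on $(0,1)$. From (1),
$$V(\beta)\sim\Big(\frac{4\pi}3-\sqrt3\Big)\sqrt{1-\beta}\qquad(\beta\to1).\tag2$$
Writing $V=V(\beta)$, we therefore have $nV\asymp n\sqrt\eta\to\infty$.

For $\beta>1/2$ and $\xi=\alpha(2z-1)$ with $z\in[\frac12,1]$, put
$$\Lambda(\xi)=1-\xi-2\sqrt{\eta(\beta-\alpha z^2)}.$$
A change of variables gives
$$2\int_0^\alpha\Lambda(\xi)\,d\xi=1-V.\tag3$$

The squared Hellinger distance between two $\pm1$ variables with means $x$ and $y$ is
$$h(x,y)=\tfrac14\sum_\pm\big(\sqrt{1\pm x}-\sqrt{1\pm y}\big)^2=1-\cos\frac{\arcsin x-\arcsin y}2 .$$
It is jointly convex, and the two expressions give
$$h(x,y)\le\frac{(x-y)^2}{2(1-|x|)},\qquad h(x,y)\le\frac{(\arcsin x-\arcsin y)^2}8.\tag4$$
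We measure the effect of exchanging ranks $i$ and $i+1$ by
$$H_i(A)=2\sum_{l\ne i,i+1}h(A_{il},A_{i+1,l})+h(A_{i,i+1},-A_{i,i+1}).$$
As functions of $A$, the quantities $g_i$ and $\psi_i$ are affine, $H_i$ is convex and $\nu_i$ is concave.

## 4 Fundamental Limits of Ranking

### 4.1 Information Theoretic Lower Bound

**Theorem 1 (Impossibility).** *If $mp\le(1-\varepsilon)N^*$, then exact ranking over $\mathcal S_n(\beta)$ is impossible in the worst case.*

**Theorem 2 (Link models).** *Exact ranking over $\mathcal L_n(\beta)$ is impossible in the worst case in each of the following situations:*

*(a) $\lim\beta\le1/2$ and $mp\le(1-\varepsilon)\,n\log n/\beta^2$;*

*(b) $mp\le\frac14(1-\varepsilon)\sqrt{1-\beta}\;n\log n/\beta^2$.*

We first reduce both theorems to finding many indices with small $H_i$. We then build the matrix for Theorem 1. Theorem 2 is proved in Supplement D.

#### 4.1.1 Failure of the MAP Estimator

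**Lemma 3.** *For each $i$ in a set $I$, let $E_i$ be an event determined by the comparisons that involve rank $i$ or rank $i+1$. If $\sum_{i\in I}\mathbf P(E_i)\to\infty$, then $X=\sum_{i\in I}\mathbf 1_{E_i}\to\infty$ in probability.*

*Proof.* The data of different pairs are independent. Take the orthogonal Hoeffding decomposition of each $\mathbf 1_{E_i}$, whose components are indexed by sets of pairs. A given pair affects at most four events, so each nonempty set occurs in at most four decompositions. Cauchy–Schwarz gives
$$\operatorname{Var}X\le4\sum_i\operatorname{Var}\mathbf 1_{E_i}\le4\,\mathbb EX,$$
and Chebyshev's inequality finishes the proof. ∎

**Lemma 4.** *Let $A$ have entries in $(-1,1)$. Suppose that a set $I$ of $n^{1-o(1)}$ indices satisfies $\max_IH_i\to0$ and $mp\max_IH_i\le(1-\varepsilon+o(1))\log n$. Then every estimator succeeds with probability $o(1)$ under a uniform $\pi^*$.*

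*Proof.* Let $P_0$ be the law of the data under the identity ranking, and $P_i$ the law after exchanging $i$ and $i+1$. Put
$$Z_i=\log\frac{dP_i}{dP_0},\qquad\rho=\mathbb E_0e^{Z_i/2},\qquad dQ=\rho^{-1}e^{Z_i/2}\,dP_0.$$
Swapping the two labels in the data interchanges $P_0$ and $P_i$. It therefore preserves $Q$ and negates $Z_i$, so $Z_i$ is symmetric under $Q$.

The measure $Q$ is a product over pairs and rounds. A coordinate whose term in $H_i$ is $h$ contributes the factor $1-ph$ to $\rho$. The inequality between the logarithmic and geometric means gives $\sqrt{xy}\log^2(x/y)\le4(\sqrt x-\sqrt y)^2$. Hence the contribution of this coordinate to $Z_i$ has second moment at most $8ph/(1-ph)$ under $Q$.

With $D=mpH_i/(1-H_i)$, it follows that $\rho\ge e^{-D}$ and $\operatorname{Var}_QZ_i\le8D$. Symmetry and Chebyshev's inequality give $Q(0\le Z_i\le4\sqrt D)\ge1/4$. So, uniformly on $I$,
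$$P_0(Z_i\ge0)=\rho\,\mathbb E_Q\big[e^{-Z_i/2}\mathbf 1_{Z_i\ge0}\big]\ge\tfrac14e^{-D-2\sqrt D}\ge n^{-1+\varepsilon-o(1)}.$$
By Lemma 3, $X=\#\{i\in I:Z_i\ge0\}\to\infty$ in probability.

Let $\mu$ be the posterior distribution of $\pi^*$. The best possible success probability is that of the maximum a posteriori (MAP) estimator, and it satisfies
$$\mathbb E\max_\pi\mu(\pi)\le\Big(\mathbb E\sum_\pi\mu(\pi)^2\Big)^{1/2}=\big(\mathbb E\,\mu(\pi^*)\big)^{1/2}\le\Big(\mathbb E_0\frac1{1+X}\Big)^{1/2}\to0.\qquad∎$$

#### 4.1.2 The Least Favorable Matrix

**Proposition 5.** *There are an SST matrix $A$, with entries in $(-1,1)$ and all gaps equal to $\beta$, and a set $I$ of $n^{1-o(1)}$ indices such that, uniformly in $i\in I$,*
$$H_i(A)\le(1+o(1))\frac{\beta^2}{nV},\qquad\min(\nu_i,\nu_{i+1})\ge(1-o(1))\,nV .$$

Theorem 1 follows at once from Proposition 5 and Lemma 4.

The construction uses three lemmas, proved in the supplement. The first gives a continuous tournament with evenly spaced scores whose central party has variance $V$.

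**Lemma 6 (Extremal kernel).** *For every $\beta\in(0,1)$ there is an antisymmetric $K:[-1,1]^2\to[-1,1]$, nonincreasing in its first argument, such that $\int_{-1}^1K(x,y)\,dy=-2\beta x$. Moreover $K(-r,0)=K(0,r)=a(r)$ for $r\in[0,1]$, where $a(0)=0$, the function $a$ is $2\beta/\sqrt\eta$-Lipschitz, and $\int_0^1(1-a^2)=V(\beta)$.*

The second makes many copies of that central party.

**Lemma 7 (Ties).** *There are an SST matrix $B$ and $q$ disjoint intervals of $[n]$, called blocks, with the following properties.*

1. *If $u\ne v$ do not lie in a common block, then $|B_{uv}|=1$.*
2. *Each block contains a tie, that is, $k\ge2$ consecutive parties in $[n/4,3n/4]$ with identical rows. Here $k=o(nV)$ and $qk=n^{1-o(1)}$.*
3. *All tied parties have the same row variance $\nu\ge(1-o(1))\,nV$.*
4. *Uniformly in $i$, $g_i(B)\le(1+o(1))\beta$ and $\psi_i(B)\le(1+o(1))\,\eta\, i(n-i)$.*

The third lets us correct the scores while adding little information.

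**Lemma 8 (Prescribed scores).** *Let $c_1>\dots>c_n$ sum to zero, with $\sum_{u\le i}c_u<i(n-i)$ for $1\le i<n$. Then there is a link model $C$ with scores $c_i$ and entries in $(-1,1)$ such that, for all $i$,*
$$H_i(C)\le\frac{2g_i(C)^2}{\sqrt{\psi_i(C)}}.$$

*Proof of Proposition 5.* Take $B$ from Lemma 7. Let $I$ consist of the $q(k-1)$ indices $i$ for which $i$ and $i+1$ belong to the same tie.

*Step 1: breaking the ties.* We shift the log-odds, as in a BTL model. Put $\lambda=2\beta/\nu$ and $\omega=k\lambda=o(1)$. Choose $\theta\in\mathbb R^n$ with $\theta_i-\theta_{i+1}=\lambda\mathbf 1_{i\in I}$, and set
$$B'_{uv}=\Phi_{\theta_u-\theta_v}(B_{uv}),\qquad\Phi_t(x)=\frac{x+\tanh t}{1+x\tanh t}.$$
We have $\Phi_t(\pm1)=\pm1$ and $\Phi_{-t}(-x)=-\Phi_t(x)$. For $|x|\le1$,
$$\partial_x\Phi_t=(\cosh t+x\sinh t)^{-2}\in[e^{-2|t|},e^{2|t|}],\qquad\partial_t\Phi_t=1-\Phi_t^2=(1-x^2)\,\partial_x\Phi_t.\tag5$$
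Thus $B'$ is SST. Only entries within a block change, and for these $|\theta_u-\theta_v|\le\omega$.

Entries above the diagonal do not decrease, so $\psi_i(B')\le\psi_i(B)$. If $i\notin I$, then $\theta_i=\theta_{i+1}$, and (5) gives $g_i(B')\le e^{2\omega}g_i(B)$.

If $i\in I$, rows $i$ and $i+1$ of $B'$ come from the same row of $B$, by shifts that differ by $\lambda$. By (5), both rows have variance at least $e^{-2\omega}\nu$, and
$$g_i(B')=(1+o(1))\frac{\lambda\nu}2=(1+o(1))\beta .$$
Since $\partial_t\arcsin\Phi_t=\sqrt{1-\Phi_t^2}$ and $B_{ii}=B_{i,i+1}=0$, the second bound in (4) gives
$$H_i(B')\le\frac{e^{2\omega}\lambda^2}4\sum_{l\ne i,i+1}(1-B_{il}^2)+\frac{\lambda^2}2\le\frac{e^{2\omega}\lambda^2\nu}4\le(1+o(1))\frac{\beta^2}{nV}.$$

*Step 2: making every gap equal to $\beta$.* Choose a positive $\delta\to0$ such that
$$g_i(B')\le(1+\delta)\beta\quad\text{and}\quad\psi_i(B')\le(1+\delta)\,\eta\, i(n-i)\quad\text{for all }i,$$
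and $g_i(B')\ge(1-\delta)\beta$ for $i\in I$. Define
$$c_i=\frac{\beta(n+1-2i)-(1-2\delta)\,s_i(B')}{2\delta}.$$
These numbers sum to zero. Because $(1-2\delta)(1+\delta)\le1-\delta$, the gaps of this score sequence are at least $\beta/2$ and its slacks are at least $\eta\, i(n-i)/2$. On $I$ its gaps are at most $3\beta/2$.

Lemma 8 now supplies a matrix $C$ with these scores. As $I\subset[n/4,3n/4]$, for $i\in I$ we have
$$H_i(C)=O\Big(\frac{\beta^2}{n\sqrt\eta}\Big)=O\Big(\frac{\beta^2}{nV}\Big).$$
The matrix $A=(1-2\delta)B'+2\delta C$ is SST, has entries in $(-1,1)$, and has all gaps equal to $\beta$. Convexity of $H_i$ and concavity of $\nu_i$ give the two claimed bounds. ∎

### 4.2 Information Theoretic Upper Bound

For each pair, let $\widehat A_{uv}$ be the number of wins of $u$ minus the number of its losses, divided by the number of comparisons of that pair. Set it to zero if there were none. The *normalized count* sorts the parties by $\widehat s_u=\sum_v\widehat A_{uv}$. It uses neither $A$ nor $\beta$ nor $p$.

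**Theorem 9 (Achievability).** *If $mp\ge(1+\varepsilon)N^*$, then the normalized count achieves exact ranking over $\mathcal S_n(\beta)$.*

The main step is a nonasymptotic inequality, which shows that the central party of Lemma 6 is the noisiest possible.

**Lemma 10 (Row variance).** *For all $n\ge2$, $A\in\mathcal S_n(\beta)$ and $i\in[n]$, we have $\nu_i\le nV(\beta)+4$.*

*Proof.* Only $\beta>1/2$ needs proof. Regard $A$ and $s$ as step functions on $(0,n]^2$ and $(0,n]$, with party $u$ occupying $(u-1,u]$. Choose $L\in\{i-1,i\}$ with $1\le L\le n-1$, and put $R=n-L$. Let $e(x)=|A_{i,\lceil x\rceil}|$ and
$$T_-(t)=\int_0^{L-t}e,\qquad T_+(r)=\int_{L+r}^ne,\qquad\kappa=T_-(0)-T_+(0).$$
Take $t,r\ge0$ with $t/L+r/R\le1$. The points $L-t$, $L$, $L+r$ cut $(0,n]$ into consecutive intervals $J_1,\dots,J_4$. We bound the total score of $S=J_1\cup J_3$ from both sides.

*Transitivity bounds it from above.* By antisymmetry, $\int_Ss=\int_{S\times S^c}A$. The SST property gives
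$$A(x,y)\le e(x)\text{ on }J_1\times J_2,\qquad A(x,y)\le e(y)\text{ on }J_3\times J_4,\qquad A(x,y)\le-e(x)\text{ on }J_3\times J_2 .$$
Also $A\le1$ on $J_1\times J_4$, and $T_-(t)\le T_-(0)$. Therefore
$$\int_Ss\le(L-t)(R-r)+(t+r)\,T_+(r)+t\kappa.\tag6$$

*The gaps bound it from below.* Write $s_u=\beta(n+1-2u)+d_u$. The sequence $d$ is nonincreasing with sum zero, so $D(x)=\int_0^xd$ is concave and vanishes at $0$ and $n$. Hence
$$\int_Sd=D(L-t)+D(L+r)-D(L)\ge\Big(1-\frac tL-\frac rR\Big)D(L)\ge0.$$
The primitive of the remaining part of $s$ is the linear interpolation of $\beta x(n-x)$ between integers. It is exact at $L$, and its errors at $L-t$ and $L+r$ are at most $t$ and $r$. Thus
$$\int_Ss\ge\beta\big[LR+(R-L)(r-t)-t^2-r^2\big]-(t+r).\tag7$$

*Eliminating the position of the row.* Fix $z\in[\frac12,1]$, and take $r=z\tau$ and $t=(1-z)\tau$. Combining (6) and (7) and dividing by $\tau$ gives
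$$T_+(z\tau)\ge\frac n2-1-\frac{\eta LR}\tau-\big(\beta-\alpha z(1-z)\big)\tau+\Big[\frac\alpha2(R-L)(2z-1)-(1-z)\kappa\Big].\tag8$$
This holds for $0<\tau\le\big(\frac{1-z}L+\frac zR\big)^{-1}$. Reversing the order of the parties and negating $A$ gives the same bound for $T_-$, with $L$ and $R$ exchanged and $\kappa$ negated. In particular, the square bracket changes sign.

Put $\sigma=\sqrt{\eta/(\beta-\alpha z^2)}\le1$. Apply the two bounds with, respectively,
$$\tau_+=\sigma\Big(\frac{1-z}L+\frac zR\Big)^{-1},\qquad\tau_-=\sigma\Big(\frac{1-z}R+\frac zL\Big)^{-1}.$$
Then $LR(1/\tau_++1/\tau_-)=n/\sigma$. The inequality between harmonic and arithmetic means gives $\tau_++\tau_-\le\sigma n$. For $\xi=\alpha(2z-1)$ we obtain
$$\begin{aligned}\sum_l(|A_{il}|-\xi)_+&\ge T_+(z\tau_+)+T_-(z\tau_-)-\xi\,(n-z\tau_+-z\tau_-)\\&\ge n(1-\xi)-2-\frac{\eta n}\sigma-(\beta-\alpha z^2)(\tau_++\tau_-)\\&\ge n\Lambda(\xi)-2.\end{aligned}$$
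Finally, $x^2\ge2\int_0^\alpha(|x|-\xi)_+\,d\xi$. By (3), $\sum_lA_{il}^2\ge n(1-V)-4$. ∎

*Proof of Theorem 9.* We have $mp/\log n\ge nV\to\infty$. By the Chernoff bound, with probability $1-o(1)$ every pair is compared at least $N'=(1-o(1))\,mp$ times. Condition on such counts.

The difference $\widehat s_i-\widehat s_{i+1}$ is a sum of independent terms and has mean at least $2\beta$. Its variance is at most $(\nu_i+\nu_{i+1})/N'$; the diagonal terms of $\nu_i$ and $\nu_{i+1}$ cover the doubled weight of the pair $\{i,i+1\}$. Each centered term is at most $4/N'$ in absolute value. Bernstein's inequality and Lemma 10 give
$$\mathbf P(\widehat s_i\le\widehat s_{i+1})\le\exp\Big(-\frac{N'\beta^2}{nV+6}\Big)\le n^{-1-\varepsilon+o(1)}.$$
A union bound over $i$ finishes the proof. ∎

**Discussion:** Theorems 1 and 9 place the threshold at
$$\bar\Delta=\sqrt{\frac{V(n\bar\Delta)\log n}{mnp}}.$$
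For $\beta>1/2$ we have $1-V=\int_0^1a^2>0$, with $a$ as in Supplement A. Together with Theorem 2(a), this shows that the constant $1$ is optimal exactly when $\lim\beta\le1/2$, in both $\mathcal S_n(\beta)$ and $\mathcal L_n(\beta)$. As $\beta\to1$, even the order $\sqrt{\log n/(mnp)}$ is improved, by (2).

Lemma 10 needs transitivity. Let $n=2b+1$ and $\beta\le b/(b+1)$, and give the middle party a zero row. For $u<v$, put $A_{uv}=\beta$ within each half and $A_{uv}=\beta(1+1/b)$ across the halves. All gaps then equal $\beta$, yet the middle row has variance $n$.

## 5 Efficient Algorithm

The normalized count takes one pass over the data and a sort, so the minimax threshold has no computational gap. The moment method of He (2021) differs from it in one respect: it divides by the expected number $mp$ of comparisons of a pair, rather than by the observed number. We now determine what this costs. Put
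$$W=1-p+pV(\beta),\qquad N_{\rm mom}=\frac{W\,n\log n}{\beta^2}.$$

**Theorem 11.** *If $mp\ge(1+\varepsilon)N_{\rm mom}$, then the moment method achieves exact ranking over $\mathcal S_n(\beta)$. If $mp/N_{\rm mom}\to c\in(0,1)$, then it fails with probability $1-o(1)$ on the matrix of Proposition 5.*

We use Kolmogorov's converse exponential inequality (Stout, 1974, Theorem 5.2.2). Let $S$ be a sum of independent centered variables, each bounded in absolute value by $b$, and let $\varsigma^2=\operatorname{Var}S$. For every $\gamma>0$ there are $x_0,c_0>0$, depending only on $\gamma$, such that $x\ge x_0$ and $xb/\varsigma\le c_0$ imply $\mathbf P(S>x\varsigma)\ge e^{-(1+\gamma)x^2/2}$.

*Proof.* The method sorts by $\widetilde s_u$, the total wins minus total losses of $u$, divided by $mp$. The difference $\widetilde s_i-\widetilde s_{i+1}$ has mean $2g_i$. Its independent centered terms are bounded by $b=4/(mp)$, and its variance is
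$$\varsigma_i^2=\frac{2n(1-p)+p(\nu_i+\nu_{i+1})-2pA_{i,i+1}^2}{mp}\le\frac{2(nW+4)}{mp},$$
by Lemma 10. Bernstein's inequality bounds each adjacent error probability by $\exp(-mp\beta^2/(nW+6))$. Since $nW\ge nV\to\infty$, a union bound proves the first claim.

For the matrix of Proposition 5 and $i\in I$, we have $g_i=\beta$ and $\varsigma_i^2=(2+o(1))\,nW/(mp)$. Then $x=2\beta/\varsigma_i$ satisfies
$$x^2/2=(c+o(1))\log n,\qquad xb/\varsigma_i=O\big(1/(nW)\big)\to0.$$
Kolmogorov's inequality gives $\mathbf P(\widetilde s_i<\widetilde s_{i+1})\ge n^{-c-o(1)}$ uniformly on $I$. By Lemma 3, the number of inverted adjacent pairs tends to infinity in probability. ∎

**Discussion:** The ratio of the two thresholds is $N_{\rm mom}/N^*=p+(1-p)/V(\beta)$. The moment method is therefore optimal when $\beta\le1/2$ or $p=1$, and suboptimal for fixed $\beta>1/2$ and $p<1$. For $p=1/2$ and $1-\beta=n^{-2}\log n$, the ratio is of order $n/\sqrt{\log n}$. The loss comes from the random schedule, since a game with a nearly certain outcome still adds noise if it is played a random number of times.

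## 6 Future Work

Two cases remain open. For the subclass $\mathcal L_n(\beta)$ with $\beta>1/2$, we place the coefficient of $n\log n/\beta^2$ between $\frac14\sqrt{1-\beta}$ and $V(\beta)$. This fixes its order but not its value.

Our theorems also exclude the window $1-\beta=O(n^{-2})$. There Lemma 10 shows that every row has bounded variance, and we expect the constant to depend on the discrete structure of the matrix.

## 7 Conclusion

Under the score gap $\bar\Delta=\beta/n$, exact ranking over SST matrices has a sharp threshold at $V(\beta)\,n\log n/\beta^2$ expected comparisons per pair. He's constant $1$ is the best possible up to $\beta=1/2$. Beyond that point it can be lowered to $\sqrt{V(\beta)}$ and no further.

# Supplementary Materials

## A Proof of Lemma 6

We define $K(x,y)$ for $x<y$ and extend it by antisymmetry. In both cases below, $K(x,y)$ is nonnegative and does not decrease as $[x,y]$ grows. This gives the required monotonicity.

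For $\beta\le1/2$, take $K(x,y)=2\beta\,\mathbf 1_{y-x>1}$. Its row integrals are $-2\beta x$, and $a=0$.

For $\beta>1/2$, put $r_*=\sqrt{\eta/(1+2\beta)}$. For $r\in[r_*,1]$ define
$$\sigma(r)=\sqrt{\frac{\eta+\alpha r^2}\beta},\qquad\varphi(r)=\sigma(r)-r,\qquad a(r)=\alpha\Big(\frac{2r}{\sigma(r)}-1\Big),$$
and set $a=0$ on $[0,r_*]$. We have
$$\sigma(r_*)=2r_*,\qquad\sigma(1)=1,\qquad\sigma(r)\ge r,\qquad\sigma'=\frac{\alpha r}{\beta\sigma}<1.$$
So $\varphi$ decreases strictly from $r_*$ to $0$. Extend it by its inverse to a decreasing involution of $[0,1]$.

The function $a$ is continuous and rises from $0$ to $\alpha$. On $[r_*,1]$, using $\sigma^2\ge\eta/\beta$ and $\alpha\le\beta$,
$$0<a'=\frac{2\alpha\eta}{\beta\sigma^3}\le\frac{2\beta}{\sqrt\eta}.$$
Let $G(r)=\int_r^1a$. Differentiation shows that $G(r)=1+\alpha r-2\beta\sigma(r)$ for $r\ge r_*$.

For $x<y$, set
$$K(x,y)=\begin{cases}1,&x<0\text{ and }y>\varphi(-x),\\ \max\{a(|x|),a(|y|)\},&\text{otherwise.}\end{cases}$$
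Since $\varphi$ is an involution, $K(-y,-x)=K(x,y)$. It therefore suffices to compute the row integral at $x=-t\le0$, which is
$$t\,a(t)-G(t)+\int_0^{\varphi(t)}\max\{a(t),a(y)\}\,dy+1-\varphi(t).$$
If $t\le r_*$, put $r=\varphi(t)\ge r_*$. The expression equals
$$1-r-G(r)=2\beta(\sigma(r)-r)=2\beta t.$$
If $t\ge r_*$, then $a$ vanishes on $[0,\varphi(t)]$, and the expression equals
$$\sigma(t)a(t)-G(t)+1-\sigma(t)+t=2\beta t.$$

Finally, given $\xi=\alpha(2z-1)\in[0,\alpha]$, choose $r\ge r_*$ with $a(r)=\xi$. Then $z=r/\sigma(r)$ and $\beta-\alpha z^2=\eta/\sigma(r)^2$. Hence
$$\int_0^1(a-\xi)_+=G(r)-\xi(1-r)=1-\xi-\frac{2\eta}{\sigma(r)}=\Lambda(\xi).$$
Integrating over $\xi$ and using (3) gives $\int_0^1a^2=1-V$. ∎

## B Proof of Lemma 7

### B.1 A Single Block

Fix integers $b,k$ and a parameter $\beta'=1-\eta'$. Let $K$ and $a$ be given by Lemma 6 for $\beta'$. Cut $[-1,1]$ into $2b$ equal cells, and assign positions $X_u$ to $n'=2b+k$ parties. The first $b$ and the last $b$ parties are uniform on the successive cells. The middle $k$ parties sit at $0$.

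Define the block by the entries $\mathbb EK(X_u,X'_v)$, where $X'$ is an independent copy of $X$. This matrix is SST, and its middle $k$ rows are identical and have score zero. The other scores satisfy
$$s_u=-s_{n'+1-u}=\beta'(2b+1-2u)+k\,\mathbb Ea(|X_u|)\qquad(u\le b).$$
It follows that
$$g_i\le\beta'\Big(1+\frac k{b\sqrt{\eta'}}\Big),\qquad\psi_i\le\eta'\,i(n'-i)+k\min(i,n'-i),\qquad\nu_{\rm tied}\ge2b\,V(\beta').\tag9$$
The first bound uses $a(0)=0$ and the Lipschitz constant of $a$. The second follows by summing $s_u\ge\beta'(2b+1-2u)$ over $u\le i\le n'/2$, and by symmetry. The third is Jensen's inequality on each cell.

### B.2 First Case: $\lim\beta<1$

Use one block, with $\beta'=\beta$, $n'=n$, and $k\sim n/\log n$ of the same parity as $n$. Since $\eta$ is bounded away from zero, (9) gives all four properties.

### B.3 Second Case: $\beta\to1$

A tie must now have $o(n\sqrt\eta)$ members, so we use many blocks. Put
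$$\ell=\frac{n\sqrt\eta}2\to\infty,\qquad\gamma=\max\Big\{\frac1{\log n},\ \eta^{1/8},\ \ell^{-1/4}\Big\}\to0,$$
$$b_0=\lceil\ell/\gamma\rceil,\qquad k=\lceil\gamma^2\ell\rceil,\qquad q=\Big\lfloor\frac{\gamma n}{5b_0}\Big\rfloor.$$
Then $k\to\infty$ and $q\asymp\gamma^2/\sqrt\eta\to\infty$. Also $k=o(\ell)=o(nV)$ and $qk\asymp\gamma^4n=n^{1-o(1)}$.

Fix $q$ intervals of length $k$ within distance $\gamma n$ of $n/2$, with starting points $5b_0$ apart. These will be the ties. For each integer $b\in[b_0,2b_0)$, define $B^{(b)}$ by centering on each tie a block with parameters $b$, $k$ and $\eta_b=\ell^2/b^2\le\gamma^2$. Set all other entries above the diagonal to $1$. For large $n$ the blocks are disjoint and nonadjacent, and $B^{(b)}$ is SST.

Let $B$ be the average of these $b_0$ matrices, with the blocks of the largest $b$ as its blocks. Properties 1 and 2 hold by construction.

*Variance.* All ties have the same row variance. By (2) and (9), in each $B^{(b)}$ it is at least
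$$2b\,V(1-\eta_b)=(1+o(1))\Big(\frac{4\pi}3-\sqrt3\Big)2\ell=(1+o(1))\,nV,$$
uniformly in $b$. Concavity gives property 3.

*Slack.* In $B^{(b)}$, the slack $\psi_i$ vanishes unless $i$ and $i+1$ lie in one block. In that case (9) bounds it by
$$\eta_b(b+k/2)^2+k(b+k/2)=(1+O(\gamma))\,\ell^2.$$
For such $i$ we have $i=(\frac12+O(\gamma))n$, so $\eta\, i(n-i)=(1+o(1))\,\ell^2$.

*Gaps.* In $B^{(b)}$, a gap equals $1$ outside the blocks and is at most $1+k/\ell$ inside a block. At the edge of a block it equals
$$\frac{1+2b+k-s_1}2\le1+k+\eta_bb,$$
where $s_1$ is the top score within the block. A given index is such an edge for at most one value of $b$. Therefore
$$g_i(B)\le1+\frac k\ell+\frac{k+2\gamma^2b_0}{b_0}=1+o(1).$$
As $\beta\to1$, this completes property 4. ∎

## C Proof of Lemma 8

Consider the continuously differentiable function
$$\mathcal E(w)=\sum_{u<v}\big(|w_u-w_v|+e^{-|w_u-w_v|}\big)-\sum_uc_uw_u.$$
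It is unchanged when a constant is added to all coordinates. With $S_t=\{u:w_u>t\}$,
$$\mathcal E(w)\ge\int_{\min w}^{\max w}\Big(|S_t|(n-|S_t|)-\sum_{u\in S_t}c_u\Big)dt.$$
By the hypotheses on $c$, the integrand is bounded below by a positive constant. Hence $\mathcal E$ has a minimizer $w$.

Put $f(x)=\operatorname{sgn}(x)(1-e^{-|x|})$ and $C_{uv}=f(w_u-w_v)$. Stationarity says that $C$ has scores $c$. As $f$ is strictly increasing, $w_1>\dots>w_n$.

Fix $i$ and put $y=1-e^{-(w_i-w_{i+1})}$. Let $e_l=e^{-(w_l-w_i)}$ for $l\le i$ and $e_l=e^{-(w_{i+1}-w_l)}$ for $l>i$. Write $P=\sum_{l\le i}e_l$ and $Q=\sum_{l>i}e_l$. Then
$$C_{il}-C_{i+1,l}=y\,e_l,\qquad2g_i=y(P+Q),\qquad\psi_i=(1-y)PQ\le\frac{(P+Q)^2}4.$$
One of $C_{il}$ and $C_{i+1,l}$ has absolute value $1-e_l$. The first bound in (4) therefore gives $h(C_{il},C_{i+1,l})\le y^2e_l/2$. Also $h(y,-y)=1-\sqrt{1-y^2}\le y^2$, and $e_i=e_{i+1}=1$. Hence
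$$H_i(C)\le y^2(P+Q)=\frac{4g_i^2}{P+Q}\le\frac{2g_i^2}{\sqrt{\psi_i}}.\qquad∎$$

## D Proof of Theorem 2

**Part (b).** Apply Lemma 8 with $c_i=\beta(n+1-2i)$. For $|i-n/2|\le n/\log n$ it gives $H_i\le(4+o(1))\beta^2/(n\sqrt\eta)$. Now apply Lemma 4.

**Part (a).** Choose $\zeta\to0$ with $\zeta\ge1/\log n$ and
$$\kappa:=\frac{2\beta}{1+\zeta/20}<1.$$
Write $n=2b+k$ with $k\sim\zeta^2n$. Define the spacings $d_i=w_i-w_{i+1}$ as follows.

- For $i<b$, let $d_i=d_{i+b+k}$ equal $3$ if $b/3\le i\le2b/3$, and $4$ otherwise.
- For $b\le i\le b+k$, let $d_i=d$, to be chosen next.

Then $d_i=d_{n-i}$, and $\tau=w_u-w_{u+b+k}=\sum_{i<b}d_i+(k+1)d$ is the same for all $u\le b$. Let $d$ solve the linear equation $d=(1+\zeta)\tau/(\zeta n)$. Since $k/(\zeta n)\to0$, the solution is positive, with $\tau=(11/3+o(1))\,b$ and $d\to\infty$.

Let $f_1(x)=\operatorname{sgn}(x)\mathbf 1_{|x|\ge\tau}$, and let $f_2(x)$ be $x/\tau$ clipped to $[-1,1]$. Set
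$$A_{uv}=\kappa\big[(1-\zeta)f_1(w_u-w_v)+\zeta f_2(w_u-w_v)\big].$$

*Outer gaps.* The $f_1$-score of a party $u\le b$ is $b-u+1$, and that of a middle party is zero. So for $i\le b$, the $f_1$-scores of $i$ and $i+1$ differ by $1$.

For $l\le b+k+i$, both $w_i-w_l$ and $w_{i+1}-w_l$ lie in $[-\tau,\tau]$. So the $f_2$-scores differ by at least
$$\frac{d_i(b+i)}\tau\ge\frac{4b}\tau=\frac{12}{11}-o(1).$$
Thus $2g_i\ge\kappa(1+\zeta/11-o(\zeta))>2\beta$ for large $n$. The same holds for $i\ge b+k$ by symmetry.

*Middle gaps.* For $b<i<b+k$, all weight differences in rows $i$ and $i+1$ lie in $(-\tau,\tau)$. The entries of these rows are therefore at most $\zeta$ in absolute value, and
$$A_{il}-A_{i+1,l}=\frac{\kappa\zeta d}\tau=\frac{\kappa(1+\zeta)}n\quad\text{for every }l.$$
Hence $2g_i=\kappa(1+\zeta)>2\beta$, and the second bound in (4) gives $H_i\le(1+o(1))\beta^2/n$.

The link used so far is nondecreasing. Mixing in a sufficiently small amount of the logistic link makes it strictly increasing. By continuity, this preserves the strict gap inequalities and the bound on $H_i$. The resulting matrix lies in $\mathcal L_n(\beta)$ and has entries in $(-1,1)$. Lemma 4, applied to the $k-1=n^{1-o(1)}$ middle indices, completes the proof. ∎
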